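# A short proof of the dominance theorem for nonlinear 0–1 programs

Claude

*Autonomous unpublished manuscript*

Balas and Mazzola associate linear inequalities with the covers of a multilinear inequality in 0–1 variables. Their dominance theorem applies when a cover made of positive terms is enlarged by further positive terms, the negative terms being linearized in a fixed way. It tells exactly when the new inequality implies the old one on 0–1 points. We give a short proof that never compares the coefficients of the two inequalities. The proof uses only the fact that capping coefficients at the right hand side does not change the amount by which a 0–1 point violates an inequality. It does not need the disjointness assumption of the original, and it avoids an identity in the original proof that does not hold in general.

*Key words:* Nonlinear 0–1 Programming, Linearization, Covers, Dominance, Coefficient Tightening.

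## 1. Introduction

This note concerns linearizations, in the original variables, of the constraint

$$f(x)=\sum_{j\in N}a_j\prod_{i\in Q_j}x_i\le b,\qquad x\text{ binary},\tag{1}$$

where the $a_j$ and $b$ are real numbers, and $N$ and the nonempty sets $Q_j$ are finite.

Granot and Hammer [4] showed that (1) can be replaced by generalized covering inequalities. Balas and Mazzola [2] embedded these in a larger family of linear inequalities. In [3] they determined when enlarging a cover yields an inequality at least as strong as the one it started from. That result, Theorem 2 of [3], underlies their linear time test for strengthening a covering inequality, and hence their algorithm.

The proof in [3] is the only one we know. (We have not compared it with the preliminary report [1].) It expresses the coefficients of the new inequality through those of the old one, treating old and new variables separately, and then sums the differences. The obstacle is that every coefficient is capped at a right hand side that changes with the cover. We remove the caps first. What remains is a sum with one summand for each term of the cover, so the effect of adding terms can be read off.

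The ingredients are known. The uncapped expression is a linear lower bounding function of the kind introduced in [2]. Our Lemma is the standard argument for coefficient tightening, also called saturation (see [5, Section 2] and [6, Section 3.3]), with the size of the violation recorded. The last sentence of our proof of Theorem 2 is the same reduction as in [3]. Our contribution is to let the Lemma replace the calculation of coefficients. No outside result is used in the proofs.

The rest of this section sets up the notation. In Section 2 we prove the dominance theorem, compare the argument with the original on an example, and deduce the test for minimal covers.

Let $N^+$ and $N^-$ index the positive and the negative $a_j$. For $S\subseteq N$ put $Q_S=\bigcup_{j\in S}Q_j$, and let $Q=Q_N$. Empty sums are $0$, and $\bar x_i=1-x_i$. Let $\varphi$ be a mapping that selects an index $\varphi(j)\in Q_j$ for each $j\in N^-$, and let $Q_\varphi$ be its range. Define

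$$\mathscr C=\Big\{S\subseteq N^+ \Bigm| \sum_{j\in S}a_j>b\Big\}.$$

To each $S\in\mathscr C$ and each $\varphi$ corresponds the inequality

$$\sum_{i\in Q_S}\alpha_i^S\bar x_i+\sum_{i\in Q_\varphi}\beta_i^Sx_i\ge\alpha_0^S,\tag*{$(2)_S$}$$

where $\alpha_0^S=\sum_{j\in S}a_j-b>0$ and

$$\alpha_i^S=\min\Big\{\alpha_0^S,\sum_{j\in S\mid i\in Q_j}a_j\Big\},\qquad \beta_i^S=\min\Big\{\alpha_0^S,\sum_{j\in N^-\mid \varphi(j)=i}|a_j|\Big\}.$$

We call $\alpha_0^S$ the *cap* in these minima. The interest of these inequalities comes from the following result of [2].

**Theorem 1.** *A 0–1 vector satisfies* (1) *if and only if it satisfies $(2)_S$ for all $S\in\mathscr C$ and all $\varphi$.*

The dominance theorem does not depend on Theorem 1. For completeness we verify the latter at the end of the note.

## 2. Dominance relations

As in [3], one inequality *c-dominates* another if every 0–1 point that violates the second also violates the first. It does so *strictly* if, in addition, some 0–1 point violates only the first.

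Fix $\varphi$, and identify a 0–1 vector with its support $T\subseteq Q$. Then $T$ violates $(2)_S$ exactly when the number

$$\Delta(T)_S=\alpha_0^S-\sum_{i\in Q_S\setminus T}\alpha_i^S-\sum_{i\in Q_\varphi\cap T}\beta_i^S\tag{3}$$

is positive. If the caps are dropped in (3), then each $a_j$, $j\in S$, occurs once in $\alpha_0^S$ and is subtracted once for every element of $Q_j\setminus T$. So (3) turns into

$$g_S(T)=\sum_{j\in S}\big(1-|Q_j\setminus T|\big)a_j-\sum_{j\in N^-\mid\varphi(j)\in T}|a_j|-b.\tag{4}$$

**Lemma.** *Let $S\in\mathscr C$ and $T\subseteq Q$. If either of $\Delta(T)_S$ and $g_S(T)$ is positive, then they are equal.*

**Proof.** All coefficients subtracted in (3) are nonnegative. If one of them reaches the cap, then with or without caps it is at least $\alpha_0^S$, and neither number is positive. If none does, dropping the caps changes nothing. □

**Theorem 2** (Balas and Mazzola [3]). *Let $M\in\mathscr C$ and $M\subset R\subseteq N^+$. Then $(2)_R$ c-dominates $(2)_M$ if and only if*

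$$\sum_{j\in R\setminus M}\big(|Q_j\setminus T|-1\big)a_j<\Delta(T)_M\tag{5}$$

*for every $T\subseteq Q_M\cup Q_\varphi$, the empty set included, with $\Delta(T)_M>0$.*

**Proof.** By the Lemma for $R$, which belongs to $\mathscr C$, c-dominance means that $g_R(T)>0$ for every $T\subseteq Q$ with $\Delta(T)_M>0$. For such $T$ the Lemma gives $g_M(T)=\Delta(T)_M$, so by (4),

$$g_R(T)=\Delta(T)_M-\sum_{j\in R\setminus M}\big(|Q_j\setminus T|-1\big)a_j .$$

Thus $g_R(T)>0$ is precisely (5). Only subsets of $Q_M\cup Q_\varphi$ need be tested, because deleting the other elements of $T$ preserves $\Delta(T)_M$ and cannot decrease the left hand side of (5). □

The standing assumption $Q_R\cap Q_\varphi=\emptyset$ of [3] was not used.

In [3] a single symbol $\beta_i$ serves for both inequalities, whereas we have capped each inequality at its own right hand side. Theorem 2 also holds if the coefficients $\beta_i^M$ are retained in $(2)_R$. Indeed, only sets $T$ with $\Delta(T)_M>0$ matter. For these, each $\beta_i^M$ with $i\in Q_\varphi\cap T$ lies below its cap and therefore equals $\beta_i^R$.

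The original proof passes through the identity

$$\alpha_i^R=\alpha_i^M+\sum_{j\in R\setminus M\mid i\in Q_j}a_j,\qquad i\in Q_M .$$

From it, the formula just displayed for $g_R(T)$ is obtained for $\Delta(T)_R$, for all $T$ [3, equation (8)]. Both statements can fail when a cap is active, as the first example of [3] already shows.

**Example 1.** For

$$7x_2x_5x_6+6x_1x_3x_4+5x_2x_4+2x_1x_3\le12,$$

number the terms from left to right, and take $M=\{2,3,4\}$ and $R=\{1,2,3,4\}$. The two inequalities are

$$\bar x_1+\bar x_2+\bar x_3+\bar x_4\ge1,\qquad 8\bar x_1+8\bar x_2+8\bar x_3+8\bar x_4+7\bar x_5+7\bar x_6\ge8 .$$

The added term does not contain $x_1$, yet $\alpha_1^M=1$ and $\alpha_1^R=8$. At $T=Q\setminus\{1\}$ we have $\Delta(T)_M=\Delta(T)_R=0$, while equation (8) of [3] would give $\Delta(T)_R=7$. The uncapped values $g_M(T)=-7$ and $g_R(T)=0$ do differ by $7$. □

A proof by comparison of coefficients therefore needs a further argument, showing that such failures occur only at points that do not matter. The proof above makes no such comparison.

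We turn to the case used in computation. A set $C\subseteq N$ is a *cover* for (1) if $\sum_{j\in C}|a_j|>b-\sum_{j\in N^-}a_j$, and it is *minimal* if no proper subset is a cover. For $M\in\mathscr C$, the set $M\cup N^-$ is a cover with excess $\alpha_0^M$. If it is minimal, then $|a_j|\ge\alpha_0^M$ for all $j\in M\cup N^-$. Every coefficient of $(2)_M$ then equals $\alpha_0^M$, and $(2)_M$ is a multiple of the generalized covering inequality

$$\sum_{i\in Q_M}\bar x_i+\sum_{i\in Q_\varphi}x_i\ge1.\tag{6}$$

**Corollary 2.1** [3]. *Let $M\subset R\subseteq N^+$, where $M\cup N^-$ is a minimal cover for* (1) *and $Q_R\cap Q_\varphi=\emptyset$. The following are equivalent:*

(i) *$(2)_R$ c-dominates $(2)_M$;*

(ii) $\sum_{j\in R}\big(1-|Q_j\setminus Q_M|\big)a_j>b$;

(iii) $\sum_{i\in Q_R\setminus Q_M}\alpha_i^R<\alpha_0^R$.

*When they hold, the dominance is strict if and only if $\alpha_k^R<\alpha_0^R$ for some $k\in Q_M$ or $\beta_l^R<\alpha_0^R$ for some $l\in Q_\varphi$.*

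**Proof.** The only subset of $Q_M\cup Q_\varphi$ that violates (6) is $Q_M$. By Theorem 2, (i) is thus equivalent to (5) at $T=Q_M$, that is, to $g_R(Q_M)>0$. This is (ii). By the Lemma it is equivalent to $\Delta(Q_M)_R>0$, which is (iii).

A set $T$ satisfies (6) exactly when it omits some $k\in Q_M$ or contains some $l\in Q_\varphi$. In the first case $\Delta(T)_R\le\alpha_0^R-\alpha_k^R$, with equality for $T=Q_R\setminus\{k\}$. In the second, $\Delta(T)_R\le\alpha_0^R-\beta_l^R$, with equality for $T=Q_R\cup\{l\}$. Hence some such $T$ violates $(2)_R$ if and only if one of these bounds is positive. □

For given $M$, $R$ and $\varphi$, all these conditions can be checked with $O(\sum_{j\in N}|Q_j|)$ arithmetic operations. Condition (ii) holds whenever $|Q_j\setminus Q_M|\le1$ for all $j\in R$, since the terms of $M$ contribute more than $b$ and no term contributes a negative amount. This is Corollary 2.2 of [3]. Grouping the terms of (ii) by the value of $|Q_j\setminus Q_M|$ gives the dominance test in the form of Corollary 2.3 of [3].

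We close with the promised verification of Theorem 1.

**Proof of Theorem 1.** Let $x$ have support $T$. We have $1-|Q_j\setminus T|\le\prod_{i\in Q_j}x_i$ for all $j$, and $\prod_{i\in Q_j}x_i\le x_{\varphi(j)}$ for $j\in N^-$. Hence $g_S(T)\le f(x)-b$ for all $S\in\mathscr C$ and all $\varphi$. By the Lemma, a solution of (1) satisfies every $(2)_S$.

Conversely, let $f(x)>b$. Take $S=\{j\in N^+\mid Q_j\subseteq T\}$, and choose $\varphi(j)\notin T$ for each $j\in N^-$ with $Q_j\not\subseteq T$. Then $S\in\mathscr C$ and $g_S(T)=f(x)-b>0$. By the Lemma, $x$ violates $(2)_S$. □
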